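# A Short Proof of the Lie Semialgebra Criterion for Coherently Controlled Open Quantum Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a finite-dimensional Lindblad system with non-zero dissipation and with Hamiltonian controls of unrestricted amplitude which generate a closed group. Theorem 15 of O'Meara's thesis determines when the Lie wedge of such a system is a Lie semialgebra. We give a short proof based on one norm inequality and the derivative of the matrix exponential. It needs no globality theorem, no general formula for the wedge, and no tangent space calculus for wedges.

One of the four conditions of the theorem is too strong as printed, as an example from the thesis itself shows. The controls need only commute with the drift *modulo the control algebra*. We prove the theorem with this correction and determine exactly when the printed condition holds.

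## 1 Introduction

The generators available to a coherently controlled Markovian system form a convex cone, its Lie wedge $\mathfrak w$. This wedge is a Lie semialgebra if, near the identity, running two of its generators in succession has the same effect as running a single one. Dirr, Helmke, Kurniawan and Schulte-Herbrüggen [2] related this property to time-independent Markovian channels. The question of which control systems have it is the subject of O'Meara's Theorem 15 [1]. His criterion is quoted in [8] and applied to single-channel qubits in [7].

Let $\mathfrak k$ be the control algebra and $\mathcal D$ the total drift. Assume that the dissipator is non-zero, the control amplitudes are unrestricted and the control group is closed. We show in Theorem 3 that $\mathfrak w$ is a Lie semialgebra if and only if it is relatively invariant, if and only if $\mathfrak w=\mathfrak k\oplus(-\mathbb R_0^+\mathcal D)$, and if and only if

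$$[X,\mathcal D]\in\mathfrak k\quad\text{for all }X\in\mathfrak k. \tag{1}$$

The first three conditions are exactly those of [1]. The fourth is printed there as $[X,\mathcal D]=0$. This is sufficient but not necessary (Example 1), so the printed statement cannot be proved as it stands. It becomes correct once the component of $\mathcal D$ along $\mathfrak k$ is removed, which does not change the wedge (Corollary 4).

The proof in [1], the only one we know, has two stages. First, Theorem 13 of [1] identifies $\mathfrak w$ with $\mathfrak k$ plus the convex cone over a group orbit, extending the unital case in [3]. This rests on the globality theorem of Hilgert, Hofmann and Lawson [4], on globality of the wedge of all Lindblad generators [2], and on the theory of the Lie saturate [6]. Second, the tangent space characterisations of [4] are combined with a lower bound on the tangent spaces of $\mathfrak w$ and an induction over iterated commutators.

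Here both stages are replaced by the following argument. Modulo $\mathfrak k$, no element of $\mathfrak w$ is longer than the drift when both are scaled to the same trace. In a Lie semialgebra, the derivative of the exponential writes the drift as an average of rotated copies of one such element. In a Euclidean space this forces all the copies to coincide, which gives Eqn. (1).

Several ingredients have a history. Positivity of the trace of a dissipator is already used in [1], and monotonicity of the determinant under composition of channels is due to Wolf and Cirac [9]. Measuring motion modulo the fast control group goes back to Khaneja, Brockett and Glaser [10]. Monotone functions on the group are a standard tool for globality [3, 4]. Testing a wedge against the part of the Baker–Campbell–Hausdorff (BCH) series that is linear in one argument is classical in the theory of Lie semialgebras [4, 5]. Our contribution is the inequality of Proposition 2, proved directly from the semigroup, and its use in the averaging argument.

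Section 2 fixes the setting, Section 3 contains the proof, and Section 4 gives two qubit examples.

## 2 Background

### 2.1 Lie Semigroups and Special Forms of Lie Wedges

Let $\mathfrak{her}(N)$ be the real space of Hermitian $N\times N$ matrices with scalar product $\operatorname{tr}(\rho\sigma)$. For operators on this space we write $\operatorname{Tr}$ for the trace, $\langle Y,Z\rangle:=\operatorname{Tr}(Y^*Z)$ for the scalar product, and $\|\cdot\|$ for the associated norm. This norm is submultiplicative and is unchanged by multiplication with orthogonal operators.

Subsemigroups of $GL(\mathfrak{her}(N))$ are assumed to contain $\mathbb 1$, and closures are taken in this group. The *Lie wedge* of a closed subsemigroup $\mathbf S$ is

$$L(\mathbf S):=\{Y\mid e^{tY}\in\mathbf S\text{ for all }t\ge0\}.$$

A closed convex cone $\mathfrak w$ has the *edge* $E(\mathfrak w):=\mathfrak w\cap(-\mathfrak w)$. It is called

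- a *Lie semialgebra* if $(\mathfrak w\cap\mathcal B)\star(\mathfrak w\cap\mathcal B)\subseteq\mathfrak w$ for some open neighbourhood $\mathcal B$ of $0$ on which the BCH product $Y\star Z=\log(e^Ye^Z)$ is given by its convergent series;
- *relatively invariant* if $e^Y\mathfrak we^{-Y}=\mathfrak w$ for all $Y\in\mathfrak w$.

Besides the BCH series, we use three textbook facts [11].

**(F1)** The Trotter formula $e^{Y+Z}=\lim_n(e^{Y/n}e^{Z/n})^n$ holds. Hence $L(\mathbf S)$ is a closed convex cone.

**(F2)** A closed subgroup of $GL(\mathfrak{her}(N))$ is an embedded submanifold. Its tangent space at $\mathbb 1$ is a Lie algebra and consists of those $X$ for which $e^{tX}$ lies in the subgroup for all real $t$.

**(F3)** For a smooth curve $Z(t)$ with $Z(0)=X$,

$$\frac{d}{dt}\Big|_{t=0}e^{Z(t)}=e^X\int_0^1e^{-sX}\dot Z(0)\,e^{sX}\,ds .$$

### 2.2 Coherently Controlled Open Systems

Given Hermitian matrices $H_d,H_1,\dots,H_m$ and finitely many complex matrices $V_k$, put

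$$\Gamma(\rho):=\tfrac12\sum_k\big(V_k^\dagger V_k\rho+\rho V_k^\dagger V_k-2V_k\rho V_k^\dagger\big),\qquad \mathcal D:=\mathrm i\operatorname{ad}_{H_d}+\Gamma,\qquad X_j:=\mathrm i\operatorname{ad}_{H_j}.$$

The control system is

$$(\Sigma)\qquad \dot T=-\mathcal L_uT,\qquad \mathcal L_u:=\mathcal D+\sum_{j=1}^m u_jX_j,\qquad u\in\mathbb R^m .$$

Let $\mathbf S$ be the closure of the semigroup generated by all $e^{-t\mathcal L_u}$ with $t\ge0$. The Lie wedge associated to $(\Sigma)$ is $\mathfrak w:=L(\mathbf S)$. The *control algebra* $\mathfrak k$ is the Lie algebra generated by the $X_j$, and $\mathbf K$ is the group generated by $\exp\mathfrak k$.

**Convention.** As in [1, Section 5.3.2], we assume that $\Gamma\neq0$ and that $\mathbf K$ is closed. The dissipator may be unital or non-unital.

The elements of $\mathfrak k$ are skew-adjoint and hence traceless. Thus $\mathbf K$ is a compact connected group of orthogonal operators. Denote by $Y^\perp$ the orthogonal projection of $Y$ onto $\mathfrak k^\perp$. Conjugation by $\mathbf K$ preserves norms, traces, $\mathfrak k$ and $\mathfrak k^\perp$. In particular, it commutes with this projection, and $[\mathfrak k,\mathfrak k^\perp]\subseteq\mathfrak k^\perp$. We work with the *reduced drift*

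$$A:=-\mathcal D^\perp .$$

For $X\in\mathfrak k$, the splitting of $[X,\mathcal D]$ along $\mathfrak k\oplus\mathfrak k^\perp$ is

$$[X,\mathcal D]=[X,\mathcal D-\mathcal D^\perp]-[X,A]. \tag{2}$$

Therefore Eqn. (1) says precisely that $A$ commutes with $\mathfrak k$.

## 3 Lie Semialgebras Associated to Open Quantum Systems

### 3.1 A Norm Inequality for the Lie Wedge

We first express the semigroup in terms of $\mathbf K$ and $A$.

**Lemma 1.** *One has $\operatorname{Tr}A<0$, and $\mathbf S$ is the smallest closed subsemigroup containing $\mathbf K$ and all $e^{tA}$ with $t\ge0$. In particular, $\mathfrak k+\mathbb R_0^+A\subseteq\mathfrak w$, and $\mathfrak w$ is invariant under conjugation by $\mathbf K$.*

*Proof.* The trace of $\Gamma$ equals that of its complex linear extension, and the map $\rho\mapsto P\rho Q$ has trace $\operatorname{tr}P\operatorname{tr}Q$. Hence

$$-\operatorname{Tr}A=\operatorname{Tr}\Gamma=\sum_k\big(N\operatorname{tr}V_k^\dagger V_k-|\operatorname{tr}V_k|^2\big).$$

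By Cauchy–Schwarz this is positive unless every $V_k$ is scalar, in which case $\Gamma=0$.

By (F1), $\pm X_j=\lim_{r\to\infty}(-\mathcal D\pm rX_j)/r$ lies in $\mathfrak w$. So the Lie algebra of the closed group $\mathbf S\cap\mathbf S^{-1}$ contains $\mathfrak k$. This gives $\mathbf K\subseteq\mathbf S$, and then $A\in-\mathcal D+\mathfrak k\subseteq\mathfrak w$. Conversely, $-\mathcal L_u\in A+\mathfrak k$, so by (F1) any closed subsemigroup containing $\mathbf K$ and the $e^{tA}$ contains $\mathbf S$. ∎

The next result bounds how fast the system can move away from $\mathbf K$ for a given rate of volume contraction.

**Proposition 2.** *Every $Y\in\mathfrak w$ satisfies*

$$\|Y^\perp\|\le\frac{\operatorname{Tr}Y}{\operatorname{Tr}A}\,\|A\| . \tag{3}$$

*In particular, $E(\mathfrak w)=\mathfrak k$.*

*Proof.* Put $c:=-\|A\|/\operatorname{Tr}A>0$ and define

$$\delta(T):=\min_{U\in\mathbf K}\|T-U\|,\qquad f(T):=\big(1+\delta(T)\big)\,|\det T|^{c}.$$

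If $T=U+R$ and $T'=U'+R'$ with $U,U'\in\mathbf K$, then

$$\|TT'-UU'\|\le\|R\|+\|R'\|+\|R\|\,\|R'\|.$$

Hence $f(TT')\le f(T)f(T')$, and $\{f\le1\}$ is a closed subsemigroup. It contains $\mathbf K$. It also contains $e^{tA}$ for $t\ge0$, because

$$\delta(e^{tA})\le\|e^{tA}-\mathbb 1\|\le e^{t\|A\|}-1\qquad\text{and}\qquad(\det e^{tA})^c=e^{-t\|A\|}.$$

By Lemma 1, $f\le1$ on $\mathbf S$.

Now let $Y\in\mathfrak w$, and let $U_t\in\mathbf K$ be a nearest point to $e^{tY}$. Then $\|U_t-\mathbb 1\|\le2\|e^{tY}-\mathbb 1\|=O(t)$. Since $\mathbf K$ is a submanifold with tangent space $\mathfrak k$ at $\mathbb 1$, it follows that $(U_t-\mathbb 1)^\perp=O(t^2)$. Thus, as $t\downarrow0$,

$$t\|Y^\perp\|+O(t^2)=\|(e^{tY}-U_t)^\perp\|\le\delta(e^{tY})\le e^{-ct\operatorname{Tr}Y}-1 .$$

Dividing by $t$ and passing to the limit gives Eqn. (3). If both $Y$ and $-Y$ lie in $\mathfrak w$, adding their two inequalities gives $Y^\perp=0$. ∎

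### 3.2 The Semialgebra Criterion

**Theorem 3** (corrected form of [1, Theorem 15])**.** *Let $(\Sigma)$ be a coherently controlled open system with $\Gamma\ne0$ and closed control group $\mathbf K$. Then the following are equivalent:*

1. *$\mathfrak w$ is a Lie semialgebra;*
2. *$\mathfrak w$ is relatively invariant;*
3. *$\mathfrak w=\mathfrak k\oplus(-\mathbb R_0^+\mathcal D)$;*
4. *$[X,\mathcal D]\in\mathfrak k$ for all $X\in\mathfrak k$.*

*Proof.* Condition (3) reads $\mathfrak w=\mathfrak k\oplus\mathbb R_0^+A$. By Eqn. (2), condition (4) reads $[\mathfrak k,A]=0$.

(1) ⇒ (4). Fix $X\in\mathfrak k\cap\mathcal B$. The smooth curve $Z(t):=X\star tA$ starts at $X$ and lies in $\mathfrak w$ for small $t\ge0$. Since $\mathfrak w$ is a closed convex cone containing $\mathfrak k$, it contains $(Z(t)-X)/t$, then the limit $\dot Z(0)$, and then $C:=\dot Z(0)^\perp$.

Differentiate $e^{Z(t)}=e^Xe^{tA}$ at $t=0$ by (F3), cancel $e^X$, and project onto $\mathfrak k^\perp$. This gives

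$$A=\int_0^1C_s\,ds,\qquad C_s:=e^{-sX}Ce^{sX}. \tag{4}$$

Taking traces yields $\operatorname{Tr}C=\operatorname{Tr}A$, so $\|C\|\le\|A\|$ by Proposition 2. All $C_s$ have norm $\|C\|$ and their mean is $A$. Therefore

$$\int_0^1\|C_s-A\|^2\,ds=\|C\|^2-\|A\|^2\le0 .$$

Hence $C_s=A$ for all $s\in[0,1]$. In particular $C=A$, and differentiating at $s=0$ gives $[X,A]=0$. Since $\mathfrak k\cap\mathcal B$ spans $\mathfrak k$, condition (4) follows.

(2) ⇒ (4). For $t\ge0$, conjugation by $e^{tA}$ preserves $\mathfrak w$ and hence its edge $\mathfrak k$. Differentiating gives $[A,\mathfrak k]\subseteq\mathfrak k$. As also $[A,\mathfrak k]\subseteq\mathfrak k^\perp$, these commutators vanish.

(3) ⇒ (4). For $X\in\mathfrak k$, the operator $e^{sX}Ae^{-sX}$ lies in $\mathfrak w\cap\mathfrak k^\perp=\mathbb R_0^+A$. It has the same non-zero trace as $A$, so it equals $A$. Differentiating gives $[X,A]=0$.

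(4) ⇒ (3). Since $A$ commutes with $\mathbf K$, the set $\{Ue^{sA}\mid U\in\mathbf K,\ s\ge0\}$ is a semigroup. It is closed, because $\mathbf K$ is compact and $s$ is a continuous function of $\det(Ue^{sA})=e^{s\operatorname{Tr}A}$. By Lemma 1 it equals $\mathbf S$.

Let $Y\in\mathfrak w$ and $a:=\operatorname{Tr}Y/\operatorname{Tr}A\ge0$. Comparing determinants shows that $e^{tY}e^{-taA}\in\mathbf K$ for all $t\ge0$. Differentiating at $t=0$ gives $Y-aA\in\mathfrak k$. Thus $\mathfrak w\subseteq\mathfrak k\oplus\mathbb R_0^+A$, and Lemma 1 gives the reverse inclusion.

(4) ⇒ (1) and (2). By the previous step, $\mathfrak w=\mathfrak k\oplus\mathbb R_0^+A$ with $[\mathfrak k,A]=0$. So all iterated commutators of elements $Y,Z\in\mathfrak w$ lie in $\mathfrak k$. Consequently $Y\star Z\in Y+Z+\mathfrak k\subseteq\mathfrak w$ for small $Y,Z$, and $e^{\pm Y}Ze^{\mp Y}\in Z+\mathfrak k\subseteq\mathfrak w$ for all $Y,Z$. ∎

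We now recover the commutator condition printed in [1] and its splitting into a coherent and an incoherent part.

**Corollary 4.** *Under the assumptions of Theorem 3 the following hold.*

*(a) One has $[\mathfrak k,\mathcal D]=0$ if and only if conditions (1)–(4) hold and $\mathcal D-\mathcal D^\perp$ lies in the centre of $\mathfrak k$. In particular, $[\mathfrak k,\mathcal D]=0$ is equivalent to (1)–(4) whenever $\mathcal D\perp\mathfrak k$. This can always be arranged by changing $H_d$, without changing $\mathbf S$ or $\mathfrak w$.*

*(b) Suppose that $\Gamma$ is purely dissipative, i.e. orthogonal to $\mathfrak h:=\{\mathrm i\operatorname{ad}_H\mid H\in\mathfrak{her}(N)\}$. Then (1)–(4) hold if and only if $[\mathfrak k,\Gamma]=0$ and $[\mathfrak k,\mathrm i\operatorname{ad}_{H_d}]\subseteq\mathfrak k$.*

*Proof.* (a) The commutator $[X,\mathcal D]$ vanishes exactly when both terms in Eqn. (2) do. Replacing $\mathcal D$ by $\mathcal D^\perp$ subtracts an element of $\mathfrak k\subseteq\mathfrak h$, so it only changes $H_d$. It leaves $\mathbf K$ and $A$ unchanged, and therefore also $\mathbf S$ by Lemma 1.

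(b) Conjugation by $\mathbf K$ preserves $\mathfrak h$ and $\mathfrak h^\perp$. So $[X,\mathrm i\operatorname{ad}_{H_d}]$ and $[X,\Gamma]$ are the components of $[X,\mathcal D]$ in these two spaces. Since $\mathfrak k\subseteq\mathfrak h$, the claim follows from condition (4). ∎

**Remark 1.** The proof of Theorem 3 applies to any closed convex cone $\mathfrak w'$ which is invariant under conjugation by $\mathbf K$ and satisfies $\mathfrak k+\mathbb R_0^+A\subseteq\mathfrak w'\subseteq\mathfrak w$. Indeed, $\mathfrak w'$ inherits Eqn. (3), and under condition (4) the two outer sets coincide. This covers the convention of [1, Remark 1], where closures are taken within the system group.

**Remark 2.** If the group generated by the controls is not closed, let $\mathbf K$ be its closure and $\mathfrak k$ the Lie algebra of that closure. The closed group $\mathbf S\cap\mathbf S^{-1}$ still contains $\mathbf K$, so Theorem 3 and its proof remain valid for this larger $\mathfrak k$.

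## 4 Examples

In both examples $N=2$ and $J_\nu:=\mathrm i\operatorname{ad}_{\sigma_\nu/2}$ for $\nu\in\{x,y,z\}$. The Lindblad terms $V_\nu=\sigma_\nu/2$ give the depolarising dissipator

$$\Gamma(\rho)=\rho-\tfrac12\operatorname{tr}(\rho)\mathbb 1_2 .$$

It is self-adjoint and commutes with every $J_\nu$. The drift is $\mathcal D=J_z+\Gamma$.

**Example 1.** *(Drift Hamiltonian Inside the Control Algebra)*
Take the controls $J_x$ and $J_y$. Then $\mathfrak k=\operatorname{span}\{J_x,J_y,J_z\}$, the group $\mathbf K\cong SO(3)$ is closed, and $A=-\Gamma$ commutes with $\mathfrak k$. By Theorem 3, $\mathfrak w=\mathfrak k\oplus(-\mathbb R_0^+\Gamma)$ is a relatively invariant Lie semialgebra. Nevertheless,

$$[J_x,\mathcal D]=J_y\neq0 .$$

So the printed condition (4) of [1, Theorem 15] is not necessary, and [1, Corollary 5.3.3] needs the same correction. Up to scaling, this is the system of [1, Eqns. (4.43) and (4.44)], whose wedge is correctly described there as a Lie semialgebra.

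**Example 2.** *(Drift Hamiltonian Rotated by the Control)*
Take the single control $J_y$, as in [1, Example 12]. Now $\mathfrak k=\mathbb RJ_y$ and $A=-J_z-\Gamma$. Since $[J_y,\mathcal D]=-J_x\notin\mathfrak k$, the wedge is not a Lie semialgebra.

The obstruction can be read off Eqn. (4). For $X=\theta J_y$ with small $\theta\neq0$, the averaging fixes $\Gamma$ and shrinks the plane spanned by $J_x,J_z$ by the factor $\sin(\theta/2)/(\theta/2)$. Hence $C=-\Gamma+J$, where $J$ lies in this plane and

$$\|J\|=\frac{\theta/2}{\sin(\theta/2)}\,\|J_z\|>\|J_z\| .$$

For small $t>0$, the effective generator $X\star tA$ would therefore need a stronger drift Hamiltonian at the same level of dissipation, which Proposition 2 forbids.
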